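# Worst-Case Overshoot of Distributed Static and Dynamic Event-Triggered Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the continuous consensus protocol, no agent leaves the interval spanned by the initial states. We ask how far agents can leave it under the static and dynamic broadcast-based triggering laws of Yi, Liu, Dimarogonas and Johansson. The graph is undirected and connected, and all agents share fixed parameters, including the threshold $\sigma\in(0,1)$. For every admissible choice of parameters, we construct unweighted networks with at most $n$ agents in which all states start in $[0,1]$ and one reaches a constant times $n^{c\sigma}$, where $c>0$ is absolute. Conversely, if the degrees lie in $[1,\Delta]$, states starting in $[0,1]$ are bounded by a constant times $\min\{n,\Delta^3\ln^2n\}^{\min\{25\sigma,1/2\}}$. The worst-case overshoot is therefore $n^{\Theta(\sigma)}$, and it is at most logarithmic on unweighted graphs of bounded degree. One extra local test removes the overshoot of the dynamic law and preserves its convergence guarantee.

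## I. INTRODUCTION

The continuous consensus protocol [2] drives all agents to their initial average and keeps them between the smallest and largest initial states. The second property holds in networks of any size. It matters whenever the states are positions, concentrations or charge levels with physical limits.

Event-triggered implementations reduce communication while preserving convergence; see [3]–[6] and the survey [7]. Nowzari and Cortés [6] compare each agent's measurement error with the sum of its squared disagreements with its neighbors. Yi, Liu, Dimarogonas and Johansson [1] add an internal variable of the type introduced by Girard [8] to this threshold, and obtain exponential consensus without Zeno behavior. Later work provides designable minimum inter-event times [9] and compares event- and time-triggered performance in large noisy networks [10].

The quadratic Lyapunov functions in [1], [6] allow one agent to reach order $\sqrt n$ from bounded initial states. Size-independent bounds and their failure have been studied for other network dynamics [11], [12]. To our knowledge, no better general upper bound, and no growing lower bound, is known for these triggering laws.

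This paper determines the growth exponent up to an absolute factor for the two laws of [1] that use only broadcast information, with common parameters. Theorem 1 shows that the overshoot can grow polynomially, however small $\sigma$ is. Theorem 2 shows that the exponent is at most $25\sigma$, and that polynomial growth on unweighted graphs requires polynomially large degrees. Theorem 3 gives a local remedy for the dynamic law.

Section II fixes the model, Section III proves the theorems, Section IV works out a small example, and Section V lists what remains open.

**Notations:** $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and maximum norms. Squares of vectors are taken entrywise. Differential inequalities hold almost everywhere unless stated otherwise.

## II. PRELIMINARIES

### A. Algebraic Graph Theory

The graph is undirected and connected, with $n\ge2$ agents, weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$, and Laplacian $L$. The degrees $d_i=\sum_ja_{ij}$ satisfy $1\le d_i\le\Delta$. The graph is *unweighted* if $a_{ij}\in\{0,1\}$. We write $(Py)_i=\sum_ja_{ij}y_j/d_i$, so that $-(Ly)_i=d_i((Py)_i-y_i)$.

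### B. Problem Formulation

Let $\hat x_i$ be the value last broadcast by agent $i$, and let $e_i=\hat x_i-x_i$. All agents broadcast at time $0$, and
$$\dot x=-L\hat x.\tag{1}$$
Put $v_i=\sum_ja_{ij}(\hat x_j-\hat x_i)^2/d_i$. The laws of [1, Section III-B] enforce
$$e_i^2\le\tfrac\sigma4v_i+z_i,\tag{2}$$
where
$$\dot z_i=-\beta z_i+\gamma\big(\tfrac\sigma4v_i-e_i^2\big),\qquad z_i(0)=\frac{\chi_0}{\theta d_i},\qquad\gamma=\frac\xi\theta.\tag{3}$$
In the notation of [1], $\hat q_i=d_iv_i/2$ and $\chi_i=\theta d_iz_i$. Throughout, $\sigma\in(0,1)$.

- The *dynamic law* has $\beta>0$, $\xi\in[0,1]$, $\theta>(1-\xi)/\beta$ and $\chi_0>0$.
- The *static law* has $z_i\equiv0$. We include it by taking $\xi=\chi_0=0$ and $\beta=\theta=1$.

An agent broadcasts when (2) is violated or about to be violated. Agents that are due at the same instant broadcast together. If this makes other agents due, they follow at that instant. Static solutions are considered up to the first accumulation of triggering times, if there is one.

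By (2) and (3), $\dot z_i\ge-(\beta+\gamma)z_i$, so
$$z_i(s)\ge z_i(t)e^{-(\beta+\gamma)(s-t)}\ge0,\qquad s\ge t.\tag{4}$$

**Lemma 1** ([1, Section III-B]). *Let $\bar x$ be the initial average and $F=\frac12\sum_i(x_i-\bar x)^2+\sum_i\chi_i$. For either law, (1)–(3) imply $F(t)\le F(0)e^{-k_Ft}$, where $k_F>0$ depends on the graph and the parameters. The dynamic law has no Zeno behavior.*

In particular, all signals are bounded on each graph. Our question is how $\sup_t\|x(t)\|_\infty$ grows with the graph when the parameters are fixed.

## III. OVERSHOOT UNDER EVENT-TRIGGERED CONTROL

### A. Lower Bound

Consider an agent near $1$ with a small fraction $p$ of its neighbors at $0$. These neighbors lower its target by about $p$, but they give it a threshold of about $\sqrt{\sigma p}/2$. If $p\ll\sigma$, the agent can oscillate above all its neighbors. A faster agent that follows it sees each peak as a constant input and overshoots again. We stack such agents and show that their gains multiply.

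Let $R$ be a large absolute integer and $\varepsilon=1/R$. In this subsection, the constants in $O(\cdot)$ are absolute and independent of $R$. Define $p,h>0$ by
$$p=\frac1{\lceil R^2/\sigma\rceil},\qquad(16-\sigma)h^2=\frac{\sigma p}{1+p}.$$
Then $\varepsilon\sigma/8\le h\le\varepsilon\sigma/3$ and $p/h\le8\varepsilon$. For $K\ge1$, put
$$D=C_0\,16^K,\qquad D_k=R^kD,\qquad T=\frac1{3D},$$
where $C_0$ is a large multiple of $1/p$ depending only on the parameters of the law.

Build an unweighted graph as follows.

1. Take layers $1,\dots,K$, where layer $k$ has $R^{3K-2k}D$ agents.
2. For $1\le k<K$, cover layers $k$ and $k+1$ by disjoint complete bipartite graphs, each with $D_{k+1}$ agents in layer $k$ and $D_{k-1}$ agents in layer $k+1$.
3. Attach $D_1$ leaves to each agent of layer $1$. These leaves form layer $0$.
4. To each agent of layers $1,\dots,K$ that now has $\ell$ neighbors, attach $p\ell$ further leaves, called *ground leaves*.

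Ground leaves start at $0$, and layer $k$ starts at $e^{-hk}$. There are at most $R^{3K}D^2$ agents. Every connected component meets all layers, and we keep one component.

For now, forbid all leaves to broadcast after time $0$. The agents of layer $k\ge1$ then share one trajectory $(x_k,\hat x_k,z_k)$. With $\varepsilon_k=\varepsilon$ for $k<K$ and $\varepsilon_K=0$,
$$\dot x_k=D_k\big[\hat x_{k-1}-\hat x_k+\varepsilon_k(\hat x_{k+1}-\hat x_k)-p(1+\varepsilon_k)\hat x_k\big],$$
$$v_k=\frac{(\hat x_{k-1}-\hat x_k)^2+\varepsilon_k(\hat x_{k+1}-\hat x_k)^2}{(1+\varepsilon_k)(1+p)}+\frac{p\,\hat x_k^2}{1+p}.\tag{5}$$
Define
$$g_k=\frac1h\ln\frac{\hat x_{k-1}}{\hat x_k},\qquad E_k=\frac{x_k-\hat x_k}{h\hat x_k},\qquad\omega_k=\big||g_k|-1\big|.$$
Call layer $k$ *settled* if $\omega_k\le0.01$ and $E_kg_k\ge0$. Layers $1,\dots,K$ are settled at time $0$.

**Lemma 2.** *For $R$ and $C_0$ large enough, the following hold on $[0,T]$ for $1\le k\le K$.*

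*(a) $0.1\le|g_k|\le3.8$.*

*(b) Consecutive broadcasts of layer $k$ are at least $1/(3D_k)$ apart.*

*(c) In any interval of length $1/(3D_{k-1})$ that starts at a broadcast of layer $k-1$, layer $k$ becomes settled and then broadcasts at least three times. It stays settled, and each of these broadcasts reverses the sign of $g_k$.*

**Proof:** Suppose (a) holds for all layers on $[0,t)$. We describe the solution up to and including time $t$.

(i) On $[0,t)$ we have $2^{-K}\le\hat x_k\le2^K$. Hence, for large $C_0$,
$$z_k\le\frac{\chi_0}{\theta D}+\gamma4^KT\le\varepsilon\sigma h^2\hat x_k^2.$$
Let $f(g)=\sqrt{4+\sigma(g^2-1)/4}$. The dynamics between broadcasts and condition (2) become
$$\dot E_k=D_k\big(g_k+O(\varepsilon)\big),\qquad|E_k|\le f(g_k)+O(\varepsilon\sigma).\tag{6}$$

A broadcast after time $0$ changes $h^{-1}\ln\hat x_k$ by $E_k+O(h)$. We call this change a *jump*. At such a broadcast, $|E_k|\le f(3.8)+O(\varepsilon\sigma)$ by continuity, and $|E_k|\ge f(0)$ by the last term of (5). Since $f(0)>1.93$ and $f(3.8)<2.72$,
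$$\text{each jump has size in }[1.9,2.75],\text{ and this size is }2+O(\sigma).\tag{7}$$

By (6), $E_k$ moves in the direction of $g_k$ at a speed between $0.05D_k$ and $4D_k$. This gives (b). It also shows that layer $k$ waits at most $110/D_k$ for its next broadcast while layer $k-1$ is silent.

(ii) Call a broadcast of layer $k$ *forward* if $E_kg_k>0$ and layer $k-1$ does not broadcast at that instant. At a forward broadcast, $|E_k|=f(g_k)+O(\varepsilon\sigma)$. For the lower bound we discard the term of (5) involving layer $k+1$, so a simultaneous broadcast of that layer does no harm. Thus the new gap is
$$g_k^+=g_k-\operatorname{sgn}(g_k)f(g_k)+O(\varepsilon\sigma).\tag{8}$$
For $0.1\le g\le1.9$,
$$g-f(g)+1=(g-1)\Big(1-\frac\sigma4\cdot\frac{g+1}{f(g)+2}\Big),\qquad\frac14\le\frac{g+1}{f(g)+2}\le1.$$
Take $R$ so large that the remainder in (8) is at most $0.005\sigma/16$. A forward broadcast with $\omega_k\le0.9$ then reverses the sign of $g_k$ and gives
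$$\omega_k^+-0.005\le(1-\sigma/16)(\omega_k-0.005).\tag{9}$$
In particular, a settled layer stays settled until the preceding layer broadcasts.

(iii) Suppose layer $k-1$ broadcasts at a positive time, and layer $k$ is settled just before. The estimates are symmetric in sign, so assume $g_k\in[0.99,1.01]$ and $0\le E_k\le2.01$. The broadcast changes $g_k$ by a jump as in (7).

Consider the first broadcast of layer $k$ at or after this instant. If it is not forward, it is either simultaneous or occurs while $E_k$ is positive and decreasing. In both cases $0<E_k\le2.01$, so it subtracts a number in $[1.9,2.02]$ from $g_k$. Subsequent broadcasts are forward while layer $k-1$ is silent, since $E_k$ restarts from zero. Until the first forward broadcast we therefore have
$$|g_k|\in[0.8,1.9]\cup[2.7,3.8].$$
The map (8) sends the second range into $|g_k^+|\in[0.3,1.9]$, because $g-f(g)$ is increasing, $f(2.7)<2.37$ and $f(3.8)\ge2$.

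After two broadcasts of layer $k$, it follows that $\omega_k\le0.9$. By (7), the three jumps so far have moved $g_k$ by an even integer plus $O(\sigma)$. Hence also $\omega_k\le0.01+C_1\sigma$, with $C_1$ absolute.

Let $J=\lceil3200C_1\rceil$. Since $(1-\sigma/16)^{-J}\ge1+200C_1\sigma$, (9) shows that the layer is settled after $J$ more broadcasts. Together with three further broadcasts, this takes at most $110(J+5)/D_k$. For $R>330(J+5)$, that is less than $1/(3D_{k-1})$, so it is complete before layer $k-1$ can broadcast again.

By induction, every broadcast of layer $k-1$ up to time $t$ finds layer $k$ settled. All the values of $g_k$ listed above satisfy (a), so (a) holds at $t$. By (b), broadcasts cannot accumulate. The three claims therefore hold on $[0,T]$. ∎

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix the static law, or the dynamic law with any admissible common parameters. There is $c'>0$, depending only on the parameters, such that for every integer $m\ge2$ some connected unweighted graph with at most $m$ agents and initial states in $[0,1]$ satisfies*
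$$\sup_t\max_ix_i(t)\ge c'm^{c\sigma}.$$

**Proof:** (i) We first check that no leaf is due to broadcast on $(0,T]$. By Lemma 2(a), its error is at most $2^KT=8^{-K}/(3C_0)$. Its broadcast value differs from its neighbor's by at least $\min\{2^{-K},h/20\}$. For large $C_0$, (2) thus holds strictly at every leaf, and Lemma 2 describes the true solution.

(ii) We find nested intervals $I_k$ of length $1/(3D_k)$, each starting at a broadcast of layer $k$, on which $\hat x_k$ is constant and at least $e^{hk/2}$. Take $I_0=[0,T)$.

Given $I_{k-1}$, Lemma 2(c) provides two consecutive broadcasts of layer $k$ in $I_{k-1}$ between which $g_k\le-0.99$. There $\hat x_k\ge e^{h/2}\hat x_{k-1}$. By Lemma 2(b), these broadcasts are far enough apart to define $I_k$.

Every broadcast value is an attained state, so layer $K$ reaches $e^{hK/2}\ge e^{\sigma K/(16R)}$. The graph has at most $C_0^2(256R^3)^K$ agents. Taking the largest $K$ for which this is at most $m$ proves the claim with $c=1/(16R\ln(256R^3))$. If no $K\ge1$ qualifies, use two agents starting at $0$ and $1$, and decrease $c'$. ∎

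**Remark 1.** Any law that enforces $|e_i|\le|\dot x_i|/d_i$, such as that of [5], keeps the states in their initial interval. Indeed, whenever $x_i$ increases, $x_i\le\hat x_i+\dot x_i/d_i=(P\hat x)_i$, and the decreasing case is symmetric. The overshoot is thus a cost of enlarging this threshold to (2).

### B. Upper Bound

We first absorb the internal variables into time-averaged energies. We then raise these energies to a power $r$ of order $1/\sigma$. Finally, a heat kernel estimate localizes the bound.

Set $r=1/(25\sigma)\ge2$ if $\sigma\le1/50$, and $r=1$ otherwise. Put
$$\nu=1-\sigma,\qquad\lambda=2\nu/\sigma,\qquad b=\min\{\beta,1/r\},\qquad\Gamma=\gamma(1+\gamma/\beta).$$
Then $\lambda\ge2\nu$, and $\lambda\ge44r$ when $r\ge2$. Assume $x(0)\ne0$, as otherwise nothing moves, and let
$$B=(1+\Gamma)\|x(0)\|_\infty^2+\frac{2(1+\gamma/\beta)\chi_0}{\sigma\theta}.$$
Below, $C$ denotes constants depending only on $\sigma,\beta,\xi,\theta$.

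For a bounded signal $\varphi$, define
$$\langle\varphi\rangle(t)=\Gamma\int_0^\infty e^{-b|t-s|}\varphi(s)\,ds,$$
which is read as zero when $\gamma=0$. Its dependence on the future is harmless, since it is used only in the analysis. Let $H_i=\langle x_i^2\rangle$, $\hat H_i=\langle\hat x_i^2\rangle$, and
$$M_i=\hat x_i^2+\hat H_i+\frac Bbe^{-bt},\qquad N_i=x_i^2+\max\{H_i,(1-\tfrac1r)\hat H_i\}+\frac Bbe^{-bt}.$$
Write $\delta_i=(\sqrt{M_i}-\sqrt{N_i})^2$. The kernel gives $|\dot H_i|\le bH_i$ and $|\dot{\hat H}_i|\le b\hat H_i$. Consequently,
$$\dot M_i\le M_i/r\ \text{ between broadcasts of }i,\qquad N_i\ge(1-\tfrac1r)M_i\ \text{ just after each of them.}\tag{10}$$

**Lemma 3.** *We have $N_i(0)\le CB$ and*
$$\dot N_i\le-(LM)_i-\Lambda d_i\delta_i,\tag{11}$$
*where $\Lambda=2\nu$ if $r=1$, and $\Lambda=36r$ if $r\ge2$.*

**Proof:** (i) Let $m_i=(P\hat x)_i-\hat x_i$ and $\zeta_i=\frac\sigma4v_i-e_i^2$. We have $2\hat x_im_i=(P\hat x^2)_i-\hat x_i^2-v_i$. Since $m_i^2\le v_i$, also $-2e_im_i\le v_i/2+2e_i^2$. Thus
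$$\tfrac d{dt}x_i^2\le-(L\hat x^2)_i-\lambda d_ie_i^2-\tfrac2\sigma d_i\zeta_i.\tag{12}$$
If $\gamma>0$, then $\gamma\zeta_i=\dot z_i+\beta z_i$, and integration by parts gives
$$\frac{\langle\zeta_i\rangle}{1+\gamma/\beta}=-z_i(0)e^{-bt}+(\beta-b)\int_0^te^{-b(t-s)}z_i\,ds+(\beta+b)\int_t^\infty e^{-b(s-t)}z_i\,ds.$$
By (4), the last term is at least $z_i(t)(\beta+b)/(\beta+b+\gamma)$. Hence
$$\langle\zeta_i\rangle\ge z_i-(1+\gamma/\beta)z_i(0)e^{-bt}.$$
This also holds when $\gamma=0$, directly from (3).

Another integration by parts gives $\dot H_i=\Gamma e^{-bt}x_i^2(0)+\langle\frac d{dt}x_i^2\rangle$. Averaging (12) therefore yields, for every $t\ge0$,
$$\dot H_i\le-(L\hat H)_i-\lambda d_i\langle e_i^2\rangle-\tfrac2\sigma d_iz_i+Be^{-bt}.\tag{13}$$
Add (12) and use $\zeta_i+z_i\ge0$, which is (2):
$$\tfrac d{dt}\big(x_i^2+H_i+\tfrac Bbe^{-bt}\big)\le-(LM)_i-\lambda d_i\big(e_i^2+\langle e_i^2\rangle\big).\tag{14}$$

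(ii) The triangle inequality gives $(\hat H_i^{1/2}-H_i^{1/2})^2\le\langle e_i^2\rangle$. The maximum in $N_i$ lies between $H_i$ and $\hat H_i$, so a second application gives $\delta_i\le e_i^2+\langle e_i^2\rangle$.

Where $H_i\ge(1-1/r)\hat H_i$, (11) now follows from (14). Elsewhere, $r\ge2$ and $\langle e_i^2\rangle\ge\hat H_i/(4r^2)$. There the derivative of the maximum exceeds $\dot H_i$ by at most
$$2b\hat H_i\le8rd_i\langle e_i^2\rangle.$$
Since $\lambda-8r\ge36r$, (11) follows again.

(iii) At $t=0$ we have $\dot H_i=bH_i$. For an index maximizing $\hat H_i(0)$, (13) gives $bH_i+\lambda\langle e_i^2\rangle\le B$. Thus $\max_j\hat H_j(0)\le2B/b+2B/\lambda$.

For any $i$, (13) then gives $\lambda\langle e_i^2\rangle(0)\le\max_j\hat H_j(0)+B$. Since $H_i\le2\hat H_i+2\langle e_i^2\rangle$, we get $N_i(0)\le CB$. ∎

A natural candidate Lyapunov function is $\sum_iN_i^r$. It needs a correction where $M_i$ is much larger than $N_i$, because an agent may keep pulling its neighbors toward a large broadcast value after its own state has decreased.

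**Lemma 4.** *Let $U_i=M_i^r$. There are functions $\Phi_i\ge N_i^r$, with equality at $t=0$, that are locally Lipschitz between broadcasts, never jump upward, and satisfy*
$$\dot\Phi_i\le-(LU)_i-\nu d_iG_i,\qquad G_i=\frac{(\Phi_i-U_i)^2}{\Phi_i+U_i}.\tag{15}$$

**Proof:** If $r=1$, take $\Phi_i=N_i$ and use $G_i\le2\delta_i$.

Let $r\ge2$ and drop the index $i$. Put $y=r(1-N/M)<r$ and $c_r=(1-1/r)^r\in[1/4,1)$. Define
$$\Phi=\begin{cases}N^r,&y\le1,\\ c_rM^r/y,&y>1.\end{cases}$$
The branches agree at $y=1$. Since $y(1-y/r)^r$ decreases on $[1,r]$, we have $\Phi\ge N^r$. By (10), $\Phi=N^r$ just after each broadcast of the agent. As $N$ is continuous, $\Phi$ never jumps upward.

(i) On the set $y\le1$, we have $\dot\Phi=rN^{r-1}\dot N$ almost everywhere. Convexity gives $rN^{r-1}(M_j-N)\le M_j^r-N^r$, so (11) implies
$$\dot\Phi/d\le PU-U+\big[M^r-N^r-rN^{r-1}(M-N)\big]-36r^2N^{r-1}\delta.$$
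Let $X=\max\{M,N\}$. Then $X^{r-1}\le3N^{r-1}$ and $(M-N)^2\le4X\delta$. By Taylor's theorem, the bracket is at most $2r^2X^{r-1}\delta$. By the mean value theorem, $G\le4r^2X^{r-1}\delta$. Their sum is at most $18r^2N^{r-1}\delta$, which proves (15).

(ii) On the set $y>1$, let $a=c_r/y^2\le1$. Then
$$\partial_N\Phi=raM^{r-1},\qquad0\le M\partial_M\Phi=r\Phi-N\partial_N\Phi\le r\Phi.$$
By (10), $\partial_M\Phi\cdot\dot M\le\Phi\le d\,c_rU$. Young's inequality gives $raM^{r-1}(M_j-M)\le M_j^r$. Finally, $\delta\ge My^2/(4r^2)$, so $36r\delta\,\partial_N\Phi\ge9c_rU$. Combining these with (11),
$$\dot\Phi/d\le PU-8c_rU\le PU-2U.$$
Here $\Phi\le U$, so $G\le U$, and (15) follows. ∎

The next lemma concerns the graph alone. Its first step is Stein's interpolation argument for symmetric Markov semigroups [13].

**Lemma 5.** *Let $\mu(u)=e^{-uL}\mu(0)$, where $\mu(0)$ is a coordinate unit vector. For $u>0$,*
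$$\sum_i\frac{\dot\mu_i(u)^2}{\mu_i(u)}\le(6\Delta\ln n)^{2/3}u^{-4/3}.$$

**Proof:** For complex $s$ with $\operatorname{Re}s\ge0$, the spectral theorem gives $\|\mu(s)\|_1\le\sqrt n$. For real $s\ge0$ this norm equals $1$. The three-lines theorem in the variable $\log s$ gives $\|\mu(s)\|_1\le n^{|\arg s|/\pi}$. Cauchy's estimate on the circle with center $u$ and radius $u\sin(1/\ln n)$ yields
$$\|\dot\mu(u)\|_1\le3\ln n/u.\tag{16}$$

Let $Q=I-L/\Delta$, a doubly stochastic matrix, and let $Z$ be Poisson with mean $\Delta u$. Then $\mu=\mathbb E[Q^Z\mu(0)]$ and $\dot\mu=u^{-1}\mathbb E[(Z-\Delta u)Q^Z\mu(0)]$. Jensen's inequality in each coordinate gives
$$\sum_i\frac{|\dot\mu_i|^q}{\mu_i^{q-1}}\le u^{-q}\,\mathbb E|Z-\Delta u|^q,\qquad q\ge1.$$
For $q=2$ the right side is $\Delta/u$, which proves the lemma when $\Delta u\le1$. For $q=4$ and $\Delta u\ge1$, it is at most $4\Delta^2/u^2$. In that case, use (16) and Hölder's inequality:
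$$\sum_i\frac{\dot\mu_i^2}{\mu_i}\le\|\dot\mu\|_1^{2/3}\Big(\sum_i\frac{\dot\mu_i^4}{\mu_i^3}\Big)^{1/3}.\qquad∎$$

**Theorem 2.** *Consider the static or dynamic law with common parameters on a connected undirected graph with degrees in $[1,\Delta]$. Let $\alpha=\min\{25\sigma,1/2\}$. Throughout the interval of existence,*
$$\|x(t)\|_\infty\le C\min\{n,\Delta^3\ln^2n\}^{\alpha}\big(\|x(0)\|_\infty+\sqrt{\chi_0}\big),$$
*where $C$ depends only on $\sigma,\beta,\xi,\theta$.*

**Proof:** We have $|x_i|^{2r}\le\Phi_i$, $\Phi_i(0)\le(CB)^r$ and $1/(2r)\le\alpha$. Since (15) is homogeneous, we may rescale $\Phi$ and $U$ so that $\max_i\Phi_i(0)=1$. It suffices to prove $\Phi_i\le n$ and $\Phi_i\le C\Delta^3\ln^2n$. The first bound follows by summing (15) over $i$.

(i) For the second bound, fix a compact interval $[0,T']$ of existence and set $\Phi=U=0$ outside it. Let
$$\tau=8000\nu^{-6}(6\Delta\ln n)^2,\qquad\psi(s)=\frac{e^{-|s|/\tau}}{2\tau},\qquad S_U=\max_i\sup_{t\in\mathbb R}\int\psi(s-t)U_i(s)\,ds.$$
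Define $S_\Phi$ in the same way. Both are finite.

Since $G_i\ge\Phi_i-3U_i$, (15) implies $\dot\Phi_i\le d_i\big((PU)_i+2U_i-\nu\Phi_i\big)$. Hence
$$\Phi_i(t)\le1+\int_0^\infty d_ie^{-\nu d_is}(PU+2U)_i(t-s)\,ds.$$
Averaging this inequality gives the first bound below, and $\nu d_i\ge1/\tau$ gives the second:
$$S_\Phi\le1+3S_U/\nu,\qquad\Phi_i(t)\le1+6\tau\Delta S_U.\tag{17}$$
It remains to bound $S_U$ by a constant.

(ii) Fix an agent $o$ and $t\in\mathbb R$. Let $\mu(0)$ be the $o$th unit vector, and put
$$w(s)=\int_0^\infty\psi(s+u-t)\mu(u)\,du.$$
Then $w_i>0$, $\sum_iw_i(0)\le1$ and $\dot w=Lw-\psi(s-t)\mu(0)$. By (15) and Young's inequality,
$$\frac d{ds}w^\top\Phi+\psi(s-t)U_o\le\dot w^\top(\Phi-U)-\nu w^\top G\le\sum_i\frac{\dot w_i^2}{4\nu w_i}(\Phi_i+U_i).\tag{18}$$

In $\dot w=\int_0^\infty\psi'(s+u-t)\mu(u)\,du$, split $\mu$ into $e^{-u/\tau}\mu$ and $(1-e^{-u/\tau})\mu$, and integrate the second part by parts. Since $|\psi'|=\psi/\tau$,
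$$|\dot w_i|\le\int_0^\infty\psi(s+u-t)\Big[\frac2\tau e^{-u/\tau}\mu_i+\min\{1,u/\tau\}|\dot\mu_i|\Big]du.$$
The Cauchy–Schwarz inequality gives $\dot w_i^2/w_i\le\int_0^\infty\psi(s+u-t)Y_i(u)\,du$, where
$$Y_i=8\tau^{-2}e^{-2u/\tau}\mu_i+2\min\{1,u/\tau\}^2\,\dot\mu_i^2/\mu_i.$$
By Lemma 5 and the choice of $\tau$,
$$\sum_i\int_0^\infty Y_i\,du\le\frac4\tau+\frac{36}5(6\Delta\ln n)^{2/3}\tau^{-1/3}\le\frac{\nu^2}2.$$

Integrate (18) over $[0,T']$ and take the supremum over $o$ and $t$. With (17), this gives
$$S_U\le1+\frac\nu8(S_\Phi+S_U)\le\frac98+\frac12S_U.$$
Thus $S_U\le9/4$, and (17) completes the proof. ∎

**Remark 2.** Let $\Omega(n,\Delta)$ be the supremum of $\|x(t)\|_\infty$ over time, initial states in $[0,1]$, and connected unweighted graphs with at most $n$ agents and degrees at most $\Delta$. Theorem 1 with $m=\Delta$ and Theorem 2 give, for integers $\max\{2,\ln n\}\le\Delta\le n$,
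$$c'\Delta^{c\sigma}\le\Omega(n,\Delta)\le C'\Delta^{125\sigma}.$$
The parameters of the internal variable enter only $c'$ and $C'$, so no fixed common tuning changes the order of the exponent. For bounded $\Delta$, Theorem 2 gives $\Omega=O((\ln n)^{\min\{50\sigma,1\}})$ for every $\sigma\in(0,1)$.

### C. A Triggering Law without Overshoot

Let $t_k^i$ be the latest triggering time of agent $i$. Let $\mathcal I_i(t)$ be the smallest interval containing $x_i(t_k^i)$ and the values $\hat x_j(s)$ of its neighbors for $s\in[t_k^i,t]$. The *guarded law* is the dynamic law with one addition: agent $i$ also broadcasts when $x_i$ is about to leave $\mathcal I_i$. This requires storing two more numbers.

**Theorem 3.** *On a connected undirected graph, the guarded law keeps every state in $[\min_jx_j(0),\max_jx_j(0)]$. It has no Zeno behavior and satisfies the exponential estimate of Lemma 1 with the same $k_F$. A broadcast caused by the added test occurs at least $1/d_i$ after the previous broadcast of agent $i$.*

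**Proof:** Since $x_i\in\mathcal I_i$, induction over broadcasts shows that all states and broadcast values lie in the initial interval. Between broadcasts,
$$x_i(t)=\big(1-d_i(t-t_k^i)\big)x_i(t_k^i)+\int_{t_k^i}^t\sum_ja_{ij}\hat x_j(s)\,ds.$$
As in the classical step-size condition for discrete-time consensus [2], this is a convex combination of points of $\mathcal I_i(t)$ when $t-t_k^i\le1/d_i$. This proves the last claim.

Any other broadcast at a positive time requires $e_i^2\ge z_i(0)e^{-(\beta+\gamma)t}$, by (2) and (4). The speeds are bounded, so broadcasts cannot accumulate. Finally, (1)–(3) still hold, so the estimate of Lemma 1 applies. ∎

## IV. EXAMPLE

The first step of the amplification can be computed exactly. Take an unweighted star with $m$ leaves. One leaf starts at $0$, the other leaves at $1$, and the center at $1-2/m$.

Until the next broadcast, the center has velocity $1$ and $v_i=1/m$. It is therefore not due before time $\frac12\sqrt{\sigma/m}$. While the center is silent, no leaf is due before time $\frac12\sqrt\sigma$. Under either law, the center thus reaches
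$$1-\frac2m+\frac12\sqrt{\frac\sigma m},$$
which exceeds $1$ when $m>16/\sigma$.

For $m=128$ and the value $\sigma=1/2$ used in the simulations of [1], it reaches $1+1/64$. Under the guarded law it broadcasts on reaching $1$, and no state exceeds $1$.

## V. CONCLUSION

For the two broadcast-based laws of [1] with fixed common parameters, the worst-case overshoot on connected unweighted graphs is $n^{\Theta(\sigma)}$. It is at most logarithmic when the degrees are bounded, and a local test eliminates it from the dynamic law.

The constants in the two exponents are far apart. The lower bound uses very large networks with exactly symmetric initial states, so it does not describe typical behavior. We have not determined whether the logarithmic factor is needed at bounded degree. The laws of [1] that monitor the neighbors' true states are not covered here.
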